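# A Chain Rule for the Total Variation of Markov Chains, Tight up to Universal Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lower bounds for entropy estimation and testing of Markov sources rest on the total variation distance $d$ between sample paths of two chains. The usual one-step bounds can be far from $d$. Adding total variations can lose the square root of the path length, and adding Hellinger distances can return $\sqrt d$.**

**We prove a variational chain rule that determines $d$ up to universal constants for any two Markov chains on a finite alphabet. It needs no mixing, stationarity or time-homogeneity. One passes through a third Markov chain, paying one-step Hellinger distances on the first leg and one-step $\ell_1$ defects, reweighted by a potential on the states, on the second.**

**For two stationary chains we obtain a single-letter formula, tight up to factors that depend only on mixing. For reversible chains its potential is explicit. Potentials cannot be avoided in general: bounds built from row-wise divergences alone can be too large by a factor of order $\log(1/d)$, even under rapid mixing. The main tool is a first-moment martingale–coboundary decomposition, obtained by replacing conditional means with trimmed means.**

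***Index Terms*—Markov Chains, Total Variation, Le Cam's Method, Tensorization**

## I. Introduction

Obremski and Skorski [1] showed that estimating the Rényi entropy rate of order $\alpha>1$ of a Markov chain on $K$ states takes $\Omega(K^{2-1/\alpha})$ samples. They identify the lack of tensorization as the obstacle to using Le Cam's method on Markov chains. They get around it with a lemma that bounds the distance between sample paths by a sum of one-step distances.

The same difficulty appears in other work on entropy rates [2], [3], in testing of chains [4] and in indistinguishability proofs [5]. The path distance is the best advantage that any test can have, but it is a sum over exponentially many paths. We ask how to read it off the transition matrices while losing only a constant factor.

### A. Known Bounds

For independent samples, Kontorovich [6] showed that the marginal total variations determine $d$ only up to a gap of order $\sqrt n$. Constant-factor estimates in that case come down to first-moment inequalities for independent sums [7], [8], and we claim no novelty there.

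For dependent samples, the Hellinger process [9] and the matrix formula for the Hellinger affinity [10], [4] give two-sided bounds with a quadratic gap. The martingale inequalities of Davis [12] and Burkholder [13] reduce the gap to a logarithm, as we record in Proposition 1. Feng, Liu and Liu [11] approximate $d$ numerically, to any relative error, in polynomial time. Their algorithm does not give a one-step inequality that can be applied to a family of chains.

| Bound | Possible loss |
|---|---|
| Sum of one-step total variations [1] | factor $\sqrt n$, already for IID samples |
| Sum of one-step Hellinger distances [9] | $\sqrt d$ in place of $d$ |
| Square function (Proposition 1) | factor $\log(e/d)$ |
| Theorem 1 | universal constant |

TABLE I: Upper bounds on the distance $d$ between paths of length $n$.

### B. Our Results and Techniques

Let $S$ be finite, fix $x_0\in S$, and consider the path laws
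$$P(x)=\prod_{t=1}^nM_t(x_{t-1},x_t),\qquad Q(x)=\prod_{t=1}^nN_t(x_{t-1},x_t),$$
where $M_t,N_t$ are row-stochastic. The first step can encode arbitrary initial distributions. Put $d=d_{\rm TV}(P,Q)$.

A *certificate* consists of stochastic matrices $R_1,\dots,R_n$ and *potentials* $a_0,\dots,a_n:S\to\mathbb R$ with $a_0=a_n=0$. Its one-step charges are
$$v_t(i)=\sum_j\Big(\sqrt{M_t(i,j)}-\sqrt{R_t(i,j)}\Big)^2,\qquad \ell_t(i)=\sum_j\Big(R_t(i,j)-N_t(i,j)e^{a_t(j)-a_{t-1}(i)}\Big)_+ ,$$
and its cost is
$$\operatorname{cost}(R,a)=\mathbb E_P\min\Big\{1,\ \Big(\sum_tv_t(X_{t-1})\Big)^{1/2}+\sum_t\ell_t(X_{t-1})\Big\}.$$

**Theorem 1** (Chain Rule). *For any two Markov chains on a finite state space and any path length,*
$$\tfrac18\,d\ \le\ \inf_{R,a}\operatorname{cost}(R,a)\ \le\ 312\,d .$$

With $a=0$, the choice $R=M$ recovers the lemma of [1] up to a constant, and $R=N$ gives a Hellinger bound. The theorem says that one use of each, together with a potential, always gives the right order. The certificate depends only on the time and the current transition. If it could see the whole history, the second inequality would be trivial.

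For stationary chains the dependence on time disappears as well. Let $M,N$ be irreducible and aperiodic, started from their stationary laws $\pi,\nu$. Let $d_n$ be the distance between the two laws of $(X_0,\dots,X_n)$, where $n\ge1$. Write
$$f(i,j)=\log\frac{N(i,j)}{M(i,j)},\qquad \nabla a(i,j)=a(j)-a(i),$$
and let $[x]$ denote $x$ clipped to $[-1,1]$. With $L^p$ norms taken under the edge law $\pi(i)M(i,j)$, define
$$\|\phi\|_{n,M}=\min_{\phi=\phi'+\phi''}\big\{\sqrt n\,\|\phi'\|_2+n\|\phi''\|_1\big\},\qquad J_M(a)=\mathbb E_\pi|[a]|+\big\|[f+\nabla a]\big\|_{n,M}.$$
Define $J_N(a)$ in the same way, using $\nu$ and the edge law of $N$. Let $\kappa$ be the larger of the two mixing parameters defined in Section II-D. For reversible chains with absolute spectral gaps at least $\gamma$ we have $\kappa\le3/\gamma$.

**Theorem 2** (Single-Letter Formula). *For stationary chains as above, let*
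$$\Sigma_n=\min\Big\{1,\ d_{\rm TV}(\pi,\nu)+\inf_{a:S\to\mathbb R}J_M(a)+\inf_{a:S\to\mathbb R}J_N(a)\Big\}.$$
*Then $c\,\kappa^{-1}\Sigma_n\le d_n\le C\sqrt\kappa\,\Sigma_n$ for universal constants $c,C>0$.*

**Theorem 3** (Reversible Chains). *Suppose in addition that $M$ and $N$ are reversible.*

*a) Theorem 2 holds with both infima replaced by the values at $a=\frac12\log(\pi/\nu)$. For this potential,*
$$(f+\nabla a)(i,j)=\tfrac12\log\frac{N(i,j)N(j,i)}{M(i,j)M(j,i)}.$$

*b) If $\pi=\nu$, then up to universal constants, however slowly the chains mix,*
$$d_n\asymp\mathbb E_{(P+Q)/2}\min\Big\{1,\Big(\sum_{t=1}^nf(X_{t-1},X_t)^2\Big)^{1/2}\Big\}.$$

**Theorem 4** (Potentials Are Necessary). *For every large $n$ there are transition matrices $M,N,N'$ on $n+1$ states, with mixing parameters $O(1)$, such that:*

- *each row of $N'$ is obtained from that row of $N$ by a permutation that leaves the corresponding row of $M$ unchanged;*
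- *the $n$-step path distance from $M$ is $d=O(n8^{-n})$ for $N$, but $d'=\Omega(n^28^{-n})$ for $N'$.*

*This holds when all three chains start from the stationary law of $M$, and also when each starts from its own.*

Under the common start, an upper bound that sees the second chain only through row-wise $f$-divergences from $M$ takes the same value on $N$ and $N'$. On $N$ it therefore exceeds the truth by a factor $\Omega(\log(1/d))$. The same applies to the least cost with $a=0$.

Our techniques are as follows.

- We write the log-likelihood ratio as a martingale, plus a gradient, plus a remainder of small variation. For second moments such decompositions go back to Gordin [15]; see Dolgopyat and Sarig [16] for inhomogeneous elliptic chains. Conditional means lose a logarithm at the first moment, so we use smoothly *trimmed* means [18]. The split into an $\ell_2$ and an $\ell_1$ part follows Davis [12], and medians play a related role in harmonic analysis [17].
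- For reversible chains we compare the log-likelihood ratio with a randomly signed sum. The comparison uses a standard inequality between a resolvent and that of its symmetric part, as in [19].

## II. Preliminaries

### A. Notation

Logarithms are natural, and $x_\pm=\max(\pm x,0)$. Constants in $O,\Omega,\asymp$ are universal. We write $\mathbb E_t$ for conditioning on $X_0,\dots,X_t$, and $\Delta Z_t=Z_t-Z_{t-1}$. A function $\phi$ on pairs of states gives random variables $\phi_t=\phi(X_{t-1},X_t)$. Expectations refer to the first chain unless marked otherwise.

The norm $\|\cdot\|_{n,M}$ is monotone in $|\phi|$. For the stationary chain it dominates both $\|\phi\|_1$ and $\mathbb E(\sum_{t\le n}\phi_t^2)^{1/2}$.

### B. Likelihood Ratios

For two laws on a finite set, with $L=Q/P$,
$$d_{\rm TV}(P,Q)=\mathbb E_P(1-L)_+\le\mathbb E_P\min\{1,|\log L|\}\le3\,d_{\rm TV}(P,Q).\tag{1}$$
The last step uses $\min\{1,|\log L|\}\le2(1-L)_++(L-1)_+$.

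### C. Martingale Inequalities

Let $Z$ be a martingale with $Z_0=0$, and put $s_n=(\sum_{t\le n}(\Delta Z_t)^2)^{1/2}$. Besides Doob's maximal inequality we use
$$\mathbb E|Z_n|=O(\mathbb Es_n)\quad\text{[12]},\qquad \Pr[s_n>u]\le3\,\mathbb E|Z_n|/u\quad\text{[13]}.\tag{2}$$
If $\mathbb E_{t-1}(\Delta Z_t)^2\le v_t$ with $v_t$ predictable, then also (cf. [14])
$$\mathbb E|Z_n|\le\sqrt2\;\mathbb E\Big(\sum_{t\le n}v_t\Big)^{1/2}.\tag{3}$$
To see this, put $b_t=(\varepsilon+v_1+\dots+v_t)^{1/2}$. Then $\mathbb E[Z_t^2/b_t]\le\mathbb E[Z_{t-1}^2/b_{t-1}]+2\mathbb E(b_t-b_{t-1})$. Sum over $t$, apply Cauchy–Schwarz and let $\varepsilon\to0$.

The inequalities (2) give the following baseline.

**Proposition 1.** *In the setting of Theorem 1, let $f_t=\log(N_t/M_t)(X_{t-1},X_t)$ and $T=\mathbb E_{(P+Q)/2}\min\{1,(\sum_tf_t^2)^{1/2}\}$. Then $d=O(T)$ and $T=O(d\log(e/d))$.*

*Proof.* Work under $(P+Q)/2$. The process $Z_t=\tanh(\frac12\sum_{k\le t}f_k)$ equals $(Q-P)/(Q+P)$ evaluated on the first $t$ steps. It is therefore a martingale with $\mathbb E|Z_n|=d$ and $|\Delta Z_t|\le\min\{2,|f_t|\}$.

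Stop it when $s_t$ first exceeds $1$. The stopped square function is at most $3\min\{1,s_n\}$, so (2) gives $d\le\Pr[s_n>1]+O(\mathbb E\min\{1,s_n\})=O(T)$.

Conversely, $\max_t|Z_t|\le\frac12$ except with probability $2d$, and on that event $|f_t|\le\frac83|\Delta Z_t|$. Hence $T\le2d+\int_0^1\min\{1,8d/u\}\,du$. □

### D. Mixing

Let $\Pi$ be the matrix whose rows all equal $\pi$. The *mixing parameter* of $M$ is
$$\kappa(M)=1+2\sum_{k\ge0}\|M^k-\Pi\|_{L^2(\pi)\to L^2(\pi)}.$$
If one step contracts total variation by a factor $\lambda<1$, interpolation between $L^1$ and $L^\infty$ bounds the $k$-th norm by $2\lambda^{k/2}$.

For the stationary chain and $k\ge1$ we have $|\operatorname{Cov}(\phi_1,\phi_{1+k})|\le\|M^{k-1}-\Pi\|\,\|\phi\|_2^2$. Thus
$$\operatorname{Var}\sum_{t\le k}\phi_t\le\kappa k\|\phi\|_2^2.\tag{4}$$

**Lemma 1.** *Let the chain be stationary, let $\phi:S^2\to[0,1]$, and let $\varepsilon\le\frac14$.*

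*a) If $\mathbb E\min\{1,\sum_{t\le n}\phi_t\}\le\varepsilon$, then $n\mathbb E\phi_1\le2\kappa\varepsilon$.*

*b) If $\mathbb E\min\{1,(\sum_{t\le n}\phi_t^2)^{1/2}\}\le\varepsilon$, then with $u=4\varepsilon$,*
$$\big(n\mathbb E[\phi_1^2;\phi_1\le u]\big)^{1/2}+n\mathbb E[\phi_1;\phi_1>u]\le7\kappa\varepsilon .$$

*Proof.* The case $\varepsilon=0$ is trivial.

a) Let $Z=\sum_t\phi_t$ have mean $z$. By (4), $\mathbb EZ^2\le z(z+\kappa)$. Apply $\min\{1,Z\}\ge x-x^2/4$ with $x=Z/(z+\kappa)$. This gives $\varepsilon\ge\frac34z/(z+\kappa)$, and so $z\le2\kappa\varepsilon$.

b) Let $U=(\sum_t\phi_t^2)^{1/2}$. Since $\mathbb E\min\{1,U^2/u^2\}\le\varepsilon/u=\frac14$, part a) gives $n\mathbb E\min\{1,\phi_1^2/u^2\}\le\kappa/2$. So the first term is at most $3\kappa\varepsilon$, and $nu\Pr[\phi_1>u]\le2\kappa\varepsilon$.

For $u\le s<1$ we have $\Pr[U>s]\le\frac14$. Part a), applied to $\mathbf 1\{\phi>s\}$, gives $n\Pr[\phi_1>s]\le2\kappa\Pr[U>s]$. Integrating over $s$ contributes at most another $2\kappa\varepsilon$. □

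## III. Results and Proofs

### A. Every Certificate Bounds the Distance

We prove the first inequality of Theorem 1. Put $A_t(i,j)=N_t(i,j)e^{a_t(j)-a_{t-1}(i)}$. The potentials telescope, so $L=Q/P=\prod_tA_t/M_t$ along the path. At $(X_{t-1},X_t)$ define
$$\beta_t=\sqrt{R_t/M_t}-1,\qquad c_t=(R_t-A_t)_+/M_t .$$
Then $A_t/M_t\ge(1+\beta_t)^2-c_t\ge0$. With the charges evaluated at $X_{t-1}$,
$$\mathbb E_{t-1}\beta_t=-v_t/2,\qquad\mathbb E_{t-1}\beta_t^2\le v_t,\qquad\mathbb E_{t-1}c_t\le\ell_t .$$

We claim that
$$(1-L)_+\le2\Big(\sum_t\beta_t\Big)_-+4\sum_t\beta_t^2+4\sum_tc_t.\tag{5}$$
This is clear if some $|\beta_t|>\frac12$. Otherwise $\log(1+\beta_t)\ge\beta_t-\beta_t^2$, so
$$L\ge\exp\Big(2\sum_t\beta_t-2\sum_t\beta_t^2\Big)\prod_t(1-4c_t)_+ .$$
Now (5) follows from $(1-xy)_+\le(1-x)_++(1-y)_+$, valid for $x,y\ge0$.

Let $V_t=\sum_{k\le t}v_k$ and $D_t=\sum_{k\le t}\ell_k$. Let $\sigma$ be the largest $t\le n$ with $\sqrt{V_t}+D_t\le1$. The event $\{t\le\sigma\}$ is known at time $t-1$, so $Z=\sum_{t\le\sigma}(\beta_t+v_t/2)$ is the final value of a mean-zero martingale. By (3),
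$$2\,\mathbb E\Big(\sum_{t\le\sigma}\beta_t\Big)_-\le\mathbb E|Z|+\mathbb EV_\sigma\le\sqrt2\,\mathbb E\sqrt{V_\sigma}+\mathbb EV_\sigma .$$
Use (5) when $\sigma=n$ and the trivial bound $1$ otherwise. Since $V_\sigma\le\sqrt{V_\sigma}$,
$$d\le\Pr[\sigma<n]+(5+\sqrt2)\,\mathbb E\big(\sqrt{V_\sigma}+D_\sigma\big)\le8\operatorname{cost}(R,a).\qquad\square$$

### B. Decomposition by Trimmed Means

The next lemma is the core of the paper. It applies to any additive functional. For a function $\phi$ on pairs of states, write $\overline\phi(i)=\sum_jM(i,j)\phi(i,j)$.

**Lemma 2** (First-Moment Decomposition). *Let $(X_t)_{t\ge0}$ be a chain on a finite set, with transition matrix $M$ and any initial law. Let $f$ be a function on pairs of states with values in $[-\infty,\infty)$. Assume that from every state, almost surely, only finitely many terms of $\Lambda=\sum_{t\ge1}f_t$ are nonzero. Put $\delta=\mathbb E\min\{1,|\Lambda|\}$.*

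*Then there are a real function $a$ on states and a function $m$ on pairs, with $|m|\le1$ and $\overline m=0$, such that $r=\min\{1,|f+\nabla a-m|\}$ satisfies*
$$\mathbb E\min\Big\{1,\ |a(X_0)|+\Big(\sum_{t\ge1}\overline{m^2}(X_{t-1})\Big)^{1/2}+\sum_{t\ge1}\overline r(X_{t-1})\Big\}\le52\,\delta .$$
*Moreover, $a$ vanishes at every state from which $\Lambda=0$ almost surely.*

*Proof.* *1) The trimmed mean.* Let $w(p)=(4-16|p-\frac12|)_+$ and $W(p)=\int_0^pw$. Then $W=0$ on $[0,\frac14]$ and $W=1$ on $[\frac34,1]$. For $p,p'\in[0,1]$,
$$w(p)\le4,\qquad w(p)|p'-p|\le2,\qquad|W(p')-W(p)-w(p)(p'-p)|\le8(p'-p)^2.\tag{6}$$

Let $G$ be the distribution function of a variable with values in $[-\infty,\infty)$. Call $G$ *narrow* if $G(c-\frac14)\le\frac14$ and $G(c+\frac14)\ge\frac34$ for some real $c$. In that case $W\circ G$ is the distribution function of a law on $[c-\frac14,c+\frac14]$. Its mean is
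$$\operatorname{tm}(G)=\int\big(\mathbf 1\{y\ge0\}-W(G(y))\big)\,dy .$$
Adding a constant to the variable adds the same constant to $\operatorname{tm}$.

*2) The construction.* Let $\Pr_i$ refer to the chain started at $i$. Put $G_i(y)=\Pr_i[\Lambda\le y]$ and $G_{ij}(y)=\Pr_j[f(i,j)+\Lambda\le y]$. If $G_i$ is narrow, set
$$a(i)=\operatorname{tm}(G_i),\qquad m(i,j)=-\int w(G_i(y))\big(G_{ij}(y)-G_i(y)\big)\,dy .$$
Otherwise set $a(i)=0$ and $m(i,\cdot)=0$.

The Markov property gives $G_i=\sum_jM(i,j)G_{ij}$, so $\overline m=0$. The integrand vanishes outside an interval of length $\frac12$, so $|m|\le1$ by (6). The last assertion of the lemma is immediate.

*3) Localization.* Let $\Lambda_t=\sum_{k\le t}f_k$ and $F_t(y)=\mathbb E_t\mathbf 1\{\Lambda\le y\}$. Then $F_t(y)=G_{X_t}(y-\Lambda_t)$ if $\Lambda_t$ is finite, and $F_t\equiv1$ otherwise.

Let $\sigma$ be the first $t\ge0$ with $\mathbb E_t\mathbf 1\{|\Lambda|\ge\frac14\}>\frac14$. By Doob's inequality,
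$$\Pr[\sigma<\infty]\le4\Pr[|\Lambda|\ge\tfrac14]\le16\delta.\tag{7}$$
For $t<\sigma$ the function $F_t$ is narrow with $c=0$. Hence $\Lambda_t$ is finite and $G_{X_t}$ is narrow. Writing $I=[-\frac14,\frac14]$ and shifting the variable of integration, we get
$$\Lambda_t+a(X_t)=\int_I\big(\mathbf 1\{y\ge0\}-W(F_t(y))\big)\,dy\qquad(0\le t<\sigma),\tag{8}$$
$$m_t=-\int_Iw(F_{t-1}(y))\,\Delta F_t(y)\,dy\qquad(1\le t\le\sigma).\tag{9}$$

Let $\rho_t(y)$ equal $F_t(y)$ for $y<0$ and $1-F_t(y)$ for $y\ge0$. For each $y$ this is a nonnegative martingale. Its mean $\rho(y)$ satisfies
$$\int_I\rho(y)\,dy=\mathbb E\min\{|\Lambda|,\tfrac14\}\le\delta .$$
Let $\sigma_y$ be the first $t$ with $\rho_t(y)>\frac14$. Then $\Pr[\sigma_y<\infty]\le4\rho(y)$. Because of the trimming, level $y$ contributes nothing before that time:
$$W(F_t(y))=\mathbf 1\{y\ge0\}\quad\text{and}\quad w(F_t(y))=0\qquad(t<\sigma_y).\tag{10}$$

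*4) The initial term.* By (8) and (10),
$$\mathbb E\big[|a(X_0)|;\sigma>0\big]\le\int_I\Pr[\sigma_y=0]\,dy\le4\delta.\tag{11}$$

*5) The martingale term.* For a fixed path apply Minkowski's inequality to (9), in the $\ell_2$ space of pairs $(t,j)$ with weights $M(X_{t-1},j)$. Using (6) and (10),
$$\Big(\sum_{t\le\sigma}\overline{m^2}(X_{t-1})\Big)^{1/2}\le4\int_I\Big(\sum_{t>\sigma_y}\mathbb E_{t-1}(\Delta F_t(y))^2\Big)^{1/2}dy .$$
The inner sum is empty if $\sigma_y=\infty$. Otherwise, given the path up to $\sigma_y$, its expectation is at most the conditional variance of an indicator, hence at most $\frac14$. Jensen's inequality gives
$$\mathbb E\Big(\sum_{t\le\sigma}\overline{m^2}(X_{t-1})\Big)^{1/2}\le2\int_I\Pr[\sigma_y<\infty]\,dy\le8\delta.\tag{12}$$

*6) The remainder.* For $1\le t<\sigma$, take the increment of (8) and subtract (9). By (6),
$$r_t\le8\int_I(\Delta F_t(y))^2\,dy .$$
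Orthogonality of martingale increments gives $\mathbb E\sum_t(\Delta F_t(y))^2\le\operatorname{Var}\mathbf 1\{\Lambda\le y\}\le\rho(y)$. At $t=\sigma$ use $r_t\le1$. Since $\{t\le\sigma\}$ is known at time $t-1$,
$$\mathbb E\sum_{t\le\sigma}\overline r(X_{t-1})=\mathbb E\sum_{t\le\sigma}r_t\le8\delta+16\delta.\tag{13}$$

Bound the minimum in the lemma by $1$ when $\sigma<\infty$. Adding (7), (11), (12) and (13) gives $52\delta$. □

### C. Construction of a Tight Certificate

We prove the second inequality of Theorem 1. Apply Lemma 2 to the chain $(t,X_t)$ under $P$, with the states at time $n$ made absorbing. Take $f=\log(N_t/M_t)$ on the transitions of step $t$ that have positive probability, and $f=0$ elsewhere. Then $\Lambda=\log(Q/P)$, and $\delta\le3d$ by (1).

Set $R_t=M_t\cdot(1+m)$ entrywise. This matrix is stochastic because $|m|\le1$ and $\overline m=0$. Set $a_t(i)=a(t,i)$ for $t\ge1$, and $a_0=0$. The lemma gives $a_n=0$, so this is a certificate.

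Since $|\sqrt{1+m}-1|\le|m|$, we have $v_t\le\overline{m^2}$. For $t\ge2$ put $g=f+\nabla a$. From $e^g\ge\max\{0,1+g\}$ we get
$$(1+m-e^g)_+\le\min\{2,|g-m|\}\le2r ,$$
and so $\ell_t\le2\overline r$. For $t=1$ the exponent is $g+a(0,x_0)$, which adds at most $|a(0,x_0)|$ to this bound. Therefore $\operatorname{cost}(R,a)\le2\cdot52\,\delta\le312\,d$. □

### D. Stationary Chains

In this section we prove Theorem 2. Let $\bar d_k$ be the distance between $k$-step paths when *both* chains start from $\pi$. Switching from $M$ to $N$ at an intermediate time, and using the stationarity of $\pi$, gives
$$\bar d_{k+l}\le\bar d_k+\bar d_l,\qquad d_k\le d_{k-1}+\bar d_1,\tag{14}$$
where $d_0=d_{\rm TV}(\pi,\nu)$. Also $\bar d_n\le d_n+d_0\le2d_n$.

Let $\tau$ be independent of the chain, with $\Pr[\tau=k]=(1-z)z^k$ for $k\ge0$ and $z=n/(n+1)$. Then $\mathbb E\tau=n$ and $\Pr[\tau\ge n]\ge1/e$. Monotonicity and (14) give $\bar d_k\le(1+k/n)\bar d_n$. So (1) yields
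$$\mathbb E\min\Big\{1,\Big|\sum_{t\le\tau}f_t\Big|\Big\}\le3\,\mathbb E\bar d_\tau\le12\,d_n.\tag{15}$$

*1) Lower bound.* At each step send the chain, with probability $1-z$, to a new absorbing state. Put $f=0$ on the new transitions and on those of probability zero. The resulting chain is time-homogeneous and has $\Lambda=\sum_{t\le\tau}f_t$.

Take $a,m,r$ from Lemma 2 and restrict them to $S$. Put
$$\phi(i)=\Big(\sum_{j\in S}M(i,j)m(i,j)^2\Big)^{1/2},\qquad\psi(i)=\sum_{j\in S}M(i,j)r(i,j).$$
Both take values in $[0,1]$. Since $z\ge\frac12$, the functions $\phi^2$ and $\psi$ are at most twice the corresponding averages in the lemma. Restrict to the independent event $\{\tau\ge n\}$ and use (15). For some $\varepsilon=O(d_n)$, each of
$$\mathbb E_\pi|[a]|,\qquad\mathbb E\min\Big\{1,\Big(\sum_{t\le n}\phi(X_{t-1})^2\Big)^{1/2}\Big\},\qquad\mathbb E\min\Big\{1,\sum_{t\le n}\psi(X_{t-1})\Big\}$$
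is at most $\varepsilon$ for the original stationary chain.

If $\varepsilon>\frac14$, then $d_n=\Omega(1)$ and we are done. Otherwise Lemma 1a) gives $\|r\|_{n,M}\le n\mathbb E_\pi\psi\le2\kappa\varepsilon$. Split $m(i,j)$ according to whether $\phi(i)\le4\varepsilon$. Since $\sum_jM(i,j)|m(i,j)|\le\phi(i)$, Lemma 1b) gives $\|m\|_{n,M}\le7\kappa\varepsilon$.

As $|[f+\nabla a]|\le|m|+r$, we obtain $J_M(a)\le10\kappa\varepsilon$. Exchanging the two chains, which changes the signs of $f$ and $a$, bounds $\inf J_N$ in the same way. Together with $d_0\le d_n$, this gives $\Sigma_n=O(\kappa d_n)$.

*2) Upper bound.* Fix any potentials $a,a'$ and put $\varepsilon=3\sqrt\kappa\,(d_0+J_M(a)+J_N(a'))$. We show that $d_n\le12\varepsilon$, so we may assume $\varepsilon\le\frac1{12}$.

Let $g=f+\nabla a$. For $k\le n$ the log-likelihood ratio of the $k$-step paths is
$$\Gamma_k=\log\frac\nu\pi(X_0)+a(X_0)-a(X_k)+\sum_{t\le k}g_t .$$
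The probability that some $|g_t|$ exceeds $1$ is at most $\|[g]\|_{n,M}$. Take an optimal splitting $[g]=\phi'+\phi''$ and let $b=k\,\mathbb E\phi'_1$. By (4),
$$\mathbb E\Big|\sum_{t\le k}[g_t]-b\Big|\le\sqrt\kappa\,\|[g]\|_{n,M}.$$
Bound the first term of $\Gamma_k$ by (1), and then argue symmetrically under $Q$ with $a'$. This gives a constant $b'$ such that
$$\mathbb E_P\min\{1,|\Gamma_k-b|\}\le\varepsilon,\qquad\mathbb E_Q\min\{1,|\Gamma_k-b'|\}\le\varepsilon.\tag{16}$$

**Claim 1.** *If $d_k\le\frac12$, then $d_k\le5\varepsilon$.*

*Proof.* The measure $\min(P,Q)$ on $k$-step paths has mass at least $\frac12$. Integrating the triangle inequality against it and using (16) gives $\min\{1,|b-b'|\}\le4\varepsilon$. Hence $\mathbb E_Q\min\{1,|\Gamma_k-b|\}\le5\varepsilon$. If $b\ge0$, then $d_k=\mathbb E_P(1-e^{\Gamma_k})_+\le\varepsilon$. If $b<0$, then $d_k=\mathbb E_Q(1-e^{-\Gamma_k})_+\le5\varepsilon$. □

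Now $d_0\le\varepsilon$, and by (1),
$$\bar d_1\le\mathbb E|[f_1]|\le2\,\mathbb E_\pi|[a]|+\|[g]\|_1\le\varepsilon .$$
If $d_{k-1}\le5\varepsilon$, then (14) gives $d_k\le6\varepsilon\le\frac12$, and Claim 1 improves this to $5\varepsilon$. Induction on $k$ finishes the proof. □

### E. Reversible Chains

Along a reversible chain, the terms of a symmetric additive functional cannot cancel more than they would under random signs.

**Lemma 3** (Random Signs). *Let $M$ be reversible and stationary, let $g:S^2\to[-\infty,\infty)$ be symmetric, and let $\tau$ be as above. Then*
$$\mathbb E\min\Big\{1,\Big(\sum_{t\le n}g_t^2\Big)^{1/2}\Big\}\le44\;\mathbb E\min\Big\{1,\Big|\sum_{t\le\tau}g_t\Big|\Big\}.$$

*Proof.* For real $s$, let $B$ and $B'$ have entries $M\cos(sg)$ and $M\sin(sg)$, set to zero where $g=-\infty$. Both are self-adjoint on $L^2(\pi)$. The matrices $B$ and $B+\mathrm iB'$ are contractions, since they are dominated entrywise by $M$.

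Thus $H=\mathrm{Id}-zB$ is positive definite and $D=zH^{-1/2}B'H^{-1/2}$ is self-adjoint. Therefore
$$\operatorname{Re}\langle\mathbf 1,(H-\mathrm izB')^{-1}\mathbf 1\rangle_\pi=\langle H^{-1/2}\mathbf 1,(\mathrm{Id}+D^2)^{-1}H^{-1/2}\mathbf 1\rangle_\pi\le\langle\mathbf 1,H^{-1}\mathbf 1\rangle_\pi .$$

Let $\Gamma=\sum_{t\le\tau}g_t$, and let $\Gamma^\pm$ be the same sum with independent uniform signs. Let $\mathcal E$ be the event that all terms are finite, and put $|\Gamma^\pm|=\infty$ off $\mathcal E$. Expanding both inverses in powers of $z$ and multiplying by $1-z$ gives
$$\mathbb E[\cos(s\Gamma);\mathcal E]\le\mathbb E\Big[\prod_{t\le\tau}\cos(sg_t);\mathcal E\Big]=\mathbb E[\cos(s\Gamma^\pm);\mathcal E].$$
Averaging over a standard Cauchy $s$ yields $\mathbb Ee^{-|\Gamma|}\le\mathbb Ee^{-|\Gamma^\pm|}$.

Let $U=(\sum_{t\le\tau}g_t^2)^{1/2}$. Given the path and $\tau$, the Paley–Zygmund inequality shows that $|\Gamma^\pm|\ge U/2$ with probability at least $\frac3{16}$. Since $1-e^{-U/2}\ge\frac13\min\{1,U\}$,
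$$\mathbb E\min\{1,|\Gamma|\}\ge\mathbb E\big(1-e^{-|\Gamma^\pm|}\big)\ge\tfrac1{16}\,\mathbb E\min\{1,U\}.$$
Restrict to $\{\tau\ge n\}$ and use $16e<44$. □

*Proof of Theorem 3.* Let $a=\frac12\log(\pi/\nu)$. Detailed balance gives the stated symmetric formula for $g=f+\nabla a$. By (1), $\mathbb E_\pi|[a]|\le3d_n$. Both $X_0$ and $X_\tau$ have law $\pi$, so (15) gives $\mathbb E\min\{1,|\sum_{t\le\tau}g_t|\}\le18d_n$. Lemma 3 then yields
$$\mathbb E_P\min\Big\{1,\Big(\sum_{t\le n}g_t^2\Big)^{1/2}\Big\}=O(d_n).\tag{17}$$
By symmetry, (17) also holds under $Q$.

For a), either $d_n=\Omega(1)$, or Lemma 1b) applies to $|[g]|$ and gives $J_M(a)+J_N(a)=O(\kappa d_n)$. The upper bound on $d_n$ was proved above for every potential.

For b), we have $g=f$. So (17) says that $T=O(d_n)$, and Proposition 1 gives $d_n=O(T)$. □

### F. Potentials Are Necessary

We prove Theorem 4. Let $S=\{0,\dots,n\}$. From state $k$, the chain $M$ moves to $0$ or to $\min\{k+1,n\}$, each with probability $\frac12$. Then $\pi(k)=2^{-k-1}$ for $k<n$, and $\pi(n)=2^{-n}$.

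Put $\eta=8^{-n}$. For $k<n$ let
$$N(k,k+1)=\tfrac12(1+\eta2^k),\qquad N(k,0)=\tfrac12(1-\eta2^k),$$
and leave row $n$ as in $M$. Define $N'$ with $(-2)^k$ in place of $2^k$. This swaps the two nonzero entries in the odd rows below $n$.

Every row of the three matrices gives mass at least $\frac13$ to state $0$. So each matrix contracts total variation by $\frac23$, and the mixing parameters are $O(1)$.

Start all chains from $\pi$. Each one-step likelihood ratio is within $4^{-n}$ of $1$. Hence the likelihood ratio of $N$ is $1+\eta Z+O(n^216^{-n})$, where $Z$ adds $2^k$ for each step up from $k<n$ and $-2^k$ for each fall from $k<n$. Thus
$$2d=\eta\,(\mathbb E|Z|+o(1)),$$
and likewise for $d'$ and the corresponding sum $Z'$.

*1) The sum $Z$ nearly telescopes.* Let $u(k)=2^k$. A step of $Z$ equals $\nabla u$, except that a fall from $k<n$ differs from it by $1$ and a fall from $n$ differs from it by less than $2^n$. Since $\mathbb E_\pi u=n/2+1$,
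$$\mathbb E|Z|\le2\,\mathbb E_\pi u+n+n2^n\pi(n)=3n+2 .$$

*2) The sum $Z'$ does not.* An excursion that climbs from $0$ to $k<n$ and then falls contributes
$$\sum_{l<k}(-2)^l-(-2)^k=\tfrac13\big(1-4(-2)^k\big),$$
which has absolute value at least $2^k$.

Take integers $n/4\le k\le n/2$ and $1\le s\le n/4$. Consider the event that such an excursion starts at time $s$ and that all states outside it are below $n/8$. These $\Omega(n^2)$ events are disjoint.

Starting from $\pi$ or from $0$, we have $\Pr[X_t\ge n/8]\le2^{-n/8}$. So each event has probability at least $(\frac12-o(1))2^{-k-1}$. On it, $|Z'|\ge2^k-n2^{n/8}\ge2^{k-1}$. Hence $\mathbb E|Z'|=\Omega(n^2)$.

*3) Stationary starts.* Let $\nu$ be stationary for $N$. Contraction gives $d_{\rm TV}(\pi,\nu)\le\bar d_1+\frac23d_{\rm TV}(\pi,\nu)$, and $\bar d_1=\eta n/4$. The same holds for $N'$. Changing the initial laws therefore moves $d$ and $d'$ by $O(\eta n)$, which preserves both estimates. □

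### G. Sparse Perturbations

We finish by evaluating the distance for the pair of chains used in [1]. Let $M$ have all entries $1/K$. Let $N$ add $\epsilon$ to the loop at the last state and subtract $\epsilon/(K-1)$ from each other entry of that row.

**Corollary 1.** *For $K\ge2$, $0<\epsilon\le\frac14$ and $n\ge1$, the stationary chains satisfy*
$$d_n\asymp\min\{1,\ n\epsilon/K,\ \epsilon\sqrt n\}.$$

*Proof.* Both chains are reversible and have all entries at least $1/(2K)$, so $\kappa=O(1)$. Also $\nu\asymp\pi$ entrywise and $d_0=O(\epsilon/K)$. By Cauchy–Schwarz, the indicator of an edge set of mass $p$ has norm exactly $\min\{\sqrt{np},np\}$.

Apply Theorem 3a). On the perturbed loop $|[g]|\asymp\min\{1,K\epsilon\}$, and the larger of its two edge masses is of order $(1+K\epsilon)/K^2$. After capping at $1$, this contributes the claimed amount. The other edges at the last state have $|g|=O(\epsilon)$ and total mass $O(1/K)$, so they contribute no more. Elsewhere $g=0$. □

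Thus the estimate $O(\epsilon+n\epsilon/K)$ of [1], capped at $1$, has the right order for $K\le n\le K^2$.

**Remark 1** (Both Classical Bounds Can Fail Together). Let $K$ be large and even. Perturb the uniform matrix in a checkerboard pattern by a relative amount $K^{-3/2}$, raised to $\frac12$ on one diagonal $2\times2$ block. At $n=K$, Theorem 3a) gives $d_n\asymp1/K$. The total variation sum and the Hellinger bound both give order $K^{-1/2}$.

## IV. Conclusions

Up to universal constants, the total variation between two finite Markov chains always has a one-step certificate. For stationary, rapidly mixing chains it has a single-letter formula, which is explicit in the reversible case. This determines the order of the best distinguishing advantage in any two-point Le Cam argument for Markov chains.

The results concern $d$ rather than $1-d$, and they do not address the question in [1] of improving the plug-in estimator. Whether hidden Markov sources admit certificates of comparable size remains open.
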